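\documentclass[preprint,3p,times]{elsarticle}

\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\Sph}{\mathbb{S}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Lsemi}{\mathcal{L}_{\mathrm{semi}}}
\newcommand{\Lhard}{\mathcal{L}_{\mathrm{hard}}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\begin{frontmatter}

\title{Batch Size Limits the Number of Classes that Semi-hard Triplet Loss Can Separate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the embeddings that minimize the triplet loss when the nearest semi-hard negative is mined from a batch of $N$ negatives.
Even with noise-free labels and an unconstrained encoder, the optimum does not keep the classes apart.
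On the unit sphere of $\mathbb{R}^k$, $k\ge4$, with margin $\alpha$ and $N\ge C\alpha^{-(k-1)/2}$, every optimal embedding of $K\ge 2N$ classes takes between $cN$ and $CN$ distinct values, where $c$ and $C$ depend only on $k$.
Distinct classes are thus merged exactly, and the batch size determines how many can be told apart.
A weaker bound, still independent of $K$, holds for every dimension, every margin and every $N\ge2$.
For the hardest-negative loss, exact merging persists when the classes overlap slightly.
The cause is an attraction between negatives that is created by mining.
\end{abstract}

\end{frontmatter}

\section{Introduction}
Metric learning is widely used when the classes far outnumber the embedding dimensions, as in face recognition~\citep{schroff} and person re-identification~\citep{hermans}.
Its standard objective, the triplet loss~\citep{weinberger}, asks that an anchor be closer to a positive than to a negative by a margin $\alpha$.
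Semi-hard mining~\citep{schroff,song} searches a batch of $N$ negatives for the nearest one that lies beyond the positive.
Kimura~\citep{kimura} asked how the margin and the data distribution affect this loss and the resulting embedding.
That paper expands the loss in $N$ for a fixed embedding, treating the distance difference as having a nearly Gaussian density.
Which embeddings the loss actually selects was left open.

For related objectives, the known optima spread the classes out.
With few classes they form a regular simplex~\citep{graf}, also under hard negative sampling~\citep{rjiang}.
With more classes, cross-entropy leads to spherical codes~\citep{jjiang,alcala}, and the InfoNCE loss with many negatives favors the uniform distribution~\citep{wang}.
Hard mining is known to cause collapse during training~\citep{schroff,xuan}, but this is usually regarded as a failure of optimization.

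This paper shows that mining merges classes \emph{at the global optimum}, with perfectly separable data.
For large batches, the number of distinct embedded points is of order $N$, however many classes there are (Theorem~\ref{thm:main}).
For any margin and any $N\ge2$, a bounded number of points carries almost all classes (Theorem~\ref{thm:general}).
Exact merging also survives a small overlap between classes (Theorem~\ref{thm:overlap}).

The closest mathematical results concern pair energies minimized over all probability measures.
Carrillo, Figalli and Patacchini~\citep{carrillo} proved discreteness when the short-range repulsion is weaker than quadratic, and Bilyk et al.~\citep{bilyk} obtained partial results in the quadratic case.
Our repulsion is quadratic, our energy couples $N+1$ points, and our results cover finitely many indivisible classes.
We borrow the use of second variations from those papers.
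Proposition~\ref{prp:spread} adapts the argument of moving points into the largest hole, familiar from optimal quantization~\citep{gruber}.
Theorem~\ref{thm:general} uses Stone's covering by cones~\citep{stone}, and the mechanism in Theorem~\ref{thm:overlap} resembles that of sum-of-norms clustering~\citep{hocking}.

\section{Preliminary}
Let $\Sph$ be the unit sphere of $\mathbb{R}^k$, $k\ge2$, and put $m\coloneqq k-1$.
An embedding is a measurable map $f\colon\mathcal{X}\to\Sph$.
As in~\citep{schroff}, we use the squared Euclidean distance, with a margin $0<\alpha\le4$.
We write $B(y,r)\coloneqq\{x\in\Sph:|x-y|<r\}$ for an open cap, whose area is of order $r^m$ for $r\le2$.
The letters $c$ and $C$ denote positive constants that depend only on $k$ and may change from line to line.

There are $K$ classes, and each input determines its class.
A batch consists of classes $\omega_0,\dots,\omega_N$, drawn uniformly without replacement.
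We allow $K=\infty$, in which case they are i.i.d.\ uniform on $[0,1]$.
Throughout, $N\ge2$ and $K\ge2N$.
Given the classes, we independently draw an anchor $X_a$ and a positive $X_p$ from $\omega_0$, and a negative $X_j$ from each $\omega_j$, $j\ge1$.
Define
\begin{equation*}
\Delta\coloneqq\min_{1\le j\le N}|f(X_a)-f(X_j)|^2-|f(X_a)-f(X_p)|^2,
\end{equation*}
and
\begin{equation*}
\Lsemi(f)\coloneqq\E\left[\min\{\alpha,(\alpha-\Delta)_+\}\right],\qquad \Lhard(f)\coloneqq\E\left[(\alpha-\Delta)_+\right].
\end{equation*}
When $\Delta>0$, both integrands equal the loss of the nearest semi-hard negative, or zero if there is none.
When $\Delta\le0$, the hardest-negative loss $\Lhard$ keeps the hinge, while $\Lsemi$ charges the constant $\alpha$.
Some charge is needed, since otherwise a constant embedding would have zero loss.
With a single negative, $\Lsemi$ would be the loss of~\citep{kimura} plus $\alpha\Prob(\Delta\le0)$.

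A \emph{configuration} is a measurable map $z$ from classes to $\Sph$.
Its \emph{law} $\mu$ is the distribution of $z(\omega_0)$.
We call $z_i\coloneqq z(\omega_i)$, $0\le i\le N$, the \emph{members} of the batch, and set
\begin{equation*}
R_i\coloneqq\min\Big\{\alpha,\ \min_{j\ne i}|z_i-z_j|^2\Big\},\qquad G(z)\coloneqq\E\sum_{i=0}^NR_i .
\end{equation*}
A configuration is \emph{optimal} if it maximizes $G$.
It is \emph{$\varepsilon$-locally optimal} if $G$ cannot be increased by moving each class a distance at most $\varepsilon$.
Optimal configurations exist by compactness; for $K=\infty$, note that $G$ is a weakly continuous function of $\mu$ and that every $\mu$ occurs.

If $R_0$ is computed from the points $f(X_a),f(X_1),\dots,f(X_N)$, then
\begin{equation}
(\alpha-\Delta)_+\ \ge\ \min\{\alpha,(\alpha-\Delta)_+\}\ \ge\ \alpha-R_0. \label{eq:reduction}
\end{equation}
Equality holds throughout if $f(X_a)=f(X_p)$.
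The last inequality is strict if $f(X_a)\ne f(X_p)$ and $0<R_0<\alpha$.
For $K<\infty$, the quantity $(N+1)\E R_0$ is the mean of $G$ over the random configuration obtained by embedding one independent sample from each class.
For $K=\infty$, it is the value of $G$ at the law of $f(X_a)$.
Hence both losses have minimum $\alpha-\max G/(N+1)$.
Moreover, if $f$ minimizes either loss, then this random configuration is almost surely optimal, or, for $K=\infty$, this law is optimal.

\section{Main Results}
Two nearby classes repel each other when one is the anchor and the other is the negative.
They also attract each other when both are negatives of a third class, because mining counts only the nearer one.
The repulsion is quadratic in their distance and the attraction is linear.
The following lemma compares the two.

\begin{lemma}\label{lem:exchange}
Let $\mu$ be the law of an $\varepsilon$-locally optimal configuration, let $x,x'\in\supp\mu$ with $0<|x-x'|<\varepsilon$, and let $0<t\le N/4$.
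Let $E$ be the set of $a\in\Sph$ for which $r_a\coloneqq\max\{|a-x|,|a-x'|\}$ satisfies $r_a^2\le\alpha$ and $\mu(B(a,r_a))\le t/N$.
Then
\begin{equation*}
\int_E\big||a-x|^2-|a-x'|^2\big|\,d\mu(a)\le\frac{9e^{4t}}{N}|x-x'|^2 .
\end{equation*}
\end{lemma}
\begin{proof}
If $K<\infty$, fix one class at $x$ and one at $x'$, and let $Y_1,\dots,Y_{N-1}$ be the positions of classes drawn without replacement from the other $K-2$.
If $K=\infty$, let the $Y_j$ be i.i.d.\ with law $\mu$.
Let $g(u,v)$ be the expectation of $\sum_iR_i$ for the batch $(u,v,Y_1,\dots,Y_{N-1})$.
We claim that
\begin{equation}
g(x,x)+g(x',x')-2g(x,x')\le0. \label{eq:second}
\end{equation}
For $K<\infty$, as a function of the positions $u,v$ of the two fixed classes, $G$ has the form $h(u)+h(v)+\pi g(u,v)$, where $\pi>0$ is the probability that the batch contains both.
Moving either class onto the other does not increase $G$.
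Adding these two inequalities gives Eq.~\eqref{eq:second}.

For $K=\infty$, take a small $\theta>0$ and two sets of classes of equal mass $\tau$, located in $B(x,\theta)$ and $B(x',\theta)$, with normalized laws $\lambda$ and $\lambda'$.
Moving either set onto the other produces the laws $\mu\pm\tau(\lambda-\lambda')$.
Since $G$ is a polynomial in the law, the two changes of $G$ sum to
\begin{equation*}
N(N+1)\tau^2\iint g\,d(\lambda-\lambda')\,d(\lambda-\lambda')+O(\tau^4)\le0,
\end{equation*}
with a remainder uniform in $\lambda,\lambda'$.
Dividing by $\tau^2$ and letting $\tau,\theta\to0$ gives Eq.~\eqref{eq:second} again.

We now evaluate its left side.
The first two members contribute nothing to $g(x,x)$ or $g(x',x')$, and at most $2|x-x'|^2$ to $g(x,x')$.
Put $D=|Y_1-x|^2$, $D'=|Y_1-x'|^2$ and $R=\min\{\alpha,\min_{j\ge2}|Y_1-Y_j|^2\}$.
The member $Y_1$ contributes the expectation of
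\begin{equation*}
D\wedge R+D'\wedge R-2(D\wedge D'\wedge R)=|D\wedge R-D'\wedge R|,
\end{equation*}
and every other $Y_j$ contributes the same amount.
Therefore
\begin{equation*}
(N-1)\,\E|D\wedge R-D'\wedge R|\le4|x-x'|^2 .
\end{equation*}

Suppose that $Y_1=a\in E$.
For finite $K$, each later draw is made from at least $K-N\ge K/2$ classes.
In all cases it therefore falls in $B(a,r_a)$ with conditional probability at most $2t/N\le1/2$.
Thus $R\ge r_a^2=\max\{D,D'\}$ with probability at least $(1-2t/N)^N\ge e^{-4t}$.
Finally, the two fixed classes contribute at most $2|x-x'|^2/K$ to the integral in the statement.
That integral is consequently at most $\big(4e^{4t}/(N-1)+2/K\big)|x-x'|^2$, which proves the lemma.
\end{proof}

To apply the lemma, we need enough anchors near $x$, and not too many competing negatives.
The next proposition provides both.
Its hypothesis compares $N$ with $\alpha^{-m/2}$, the order of the number of points that fit on $\Sph$ without violating the margin.

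\begin{proposition}\label{prp:spread}
Let $k\ge4$.
There is $C_0=C_0(k)$ with the following property.
If $N\ge C_0\alpha^{-m/2}$ and $\mu$ is the law of an optimal configuration, then there is a radius $\rho\le\sqrt\alpha/10$ with $cN^{-1/m}\le\rho\le CN^{-1/m}$ such that every closed cap of radius $\rho$ has mass at least $1/N$ and, for all $w\in\Sph$,
\begin{align}
\mu(B(w,r/2))&\ge c\,(r/\rho)^m/N\qquad(8\rho\le r\le2), \label{eq:lower}\\
\mu(B(w,r))&\le C\,(r/\rho)^m/N\qquad(r\ge\rho). \label{eq:upper}
\end{align}
\end{proposition}
\begin{proof}
Let $\rho$ be the largest radius in $(0,\sqrt\alpha]$ for which some cap $B(y,\rho)$ has mass at most $1/N$, and fix such a $y$.
The largest radius exists by compactness, and averaging over the center shows that $\rho\ge\min\{\sqrt\alpha,cN^{-1/m}\}$.
If $\rho<\sqrt\alpha$, then every closed cap of radius $\rho$ has mass at least $1/N$.
In that case Eq.~\eqref{eq:lower} holds, because $B(w,r/2)$ contains at least $c(r/\rho)^m$ disjoint closed caps of radius $\rho$.

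First, we bound the contribution of isolated members near any $w\in\Sph$:
\begin{equation}
I(w)\coloneqq\E\sum_iR_i\,1\big\{\sqrt{R_i}\ge\rho/2,\ |z_i-w|\le2\sqrt{R_i}\big\}\le C\rho^2. \label{eq:isolated}
\end{equation}
Fix $r=2^{j-1}\rho\le\sqrt\alpha$ with $j\ge0$, and consider the members counted in $I(w)$ with $r\le\sqrt{R_i}<2r$.
They are $r$-separated and lie in $B(w,4r)$, so there are at most $C$ of them.
Cover $B(w,4r)$ by at most $C$ fixed caps of radius $r/2$.
If such a member exists, one of these caps contains exactly one member.
The number of members in a set of mass $u/N$ has mean at least $u$ and variance at most its mean.
By Chebyshev's inequality, it is at most one with probability at most $4/u$.
For $r\ge8\rho$ we have $\rho<\sqrt\alpha$, so Eq.~\eqref{eq:lower} shows that such a member exists with probability at most $C(\rho/r)^m$.
For $r<8\rho$ this bound is trivial.
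Summing $Cr^2(\rho/r)^m$ over $j$ proves Eq.~\eqref{eq:isolated}, since $m\ge3$.

Next, let $\Lambda\ge4$, and suppose that some cap $B(w,\rho/\sqrt\Lambda)$ has mass at least $\Lambda/N$.
Choose a set $J$ of classes located in this cap, of mass between $\Lambda/N$ and $2\Lambda/N$.
Move these classes to independent uniform positions in $B(y,\rho/2)$; if $K=\infty$, spread $J$ uniformly over that cap.
We estimate the expected change of $G$ in three parts, with constants independent of $\Lambda$.

\emph{The old contribution of $J$.}
If the batch has at least two members from $J$, each has $R_i\le4\rho^2/\Lambda$.
The expected number of members from $J$ is at most $3\Lambda$.
A single member from $J$ either has $R_i<\rho^2/4$ or is counted in $I(w)$.
The old contribution is therefore at most $12\rho^2+\rho^2/4+I(w)\le C\rho^2$.

\emph{The loss to other members.}
A member outside $J$ loses at most its old value $R_i$, and it loses nothing unless $|z_i-y|<\sqrt{R_i}+\rho/2$.
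In that case, either it is counted in $I(y)$, or it has $R_i<\rho^2/4$ and lies in $B(y,\rho)$.
Before the move, this cap contains at most two members on average.
The total loss is therefore at most $I(y)+\rho^2/2\le C\rho^2$.

\emph{The new contribution of $J$.}
Condition on $\omega_0\in J$.
After the move, the expected number of other members in $B(y,\rho)$ is at most $2(2\Lambda+1)$.
The point $z_0$ is uniform in $B(y,\rho/2)$ and independent of the other members.
For $\theta\le1/2$, some other member thus lies within $\theta\rho$ of $z_0$ with probability at most $C\Lambda\theta^m$.
Taking $\theta=c\Lambda^{-1/m}$, we obtain $R_0\ge\theta^2\rho^2$ with probability at least $1/2$.
The new contribution is therefore at least $c\Lambda^{1-2/m}\rho^2$.

Optimality now gives $c\Lambda^{1-2/m}\le C$, which is false for a large $\Lambda=\Lambda(k)$.
For this $\Lambda$, every cap of radius $\rho/\sqrt\Lambda$ has mass less than $\Lambda/N$, and Eq.~\eqref{eq:upper} follows by covering.
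Applied to the whole sphere, it gives $\rho\le CN^{-1/m}$.
For large $C_0$ this is at most $\sqrt\alpha/10$, and the remaining claims follow from the first paragraph.
\end{proof}

\begin{theorem}\label{thm:main}
Let $k\ge4$, $N\ge C_0\alpha^{-m/2}$ with $C_0=C_0(k)$ sufficiently large, and $2N\le K\le\infty$.
Let $f$ minimize $\Lsemi$ or $\Lhard$.
Then there is a finite set $V\subset\Sph$ such that $f(X_a)=f(X_p)\in V$ almost surely, each point of $V$ has probability in $(0,C/N]$, and
\begin{equation*}
cN\le|V|\le CN,\qquad |v-v'|\ge cN^{-1/m}\quad\text{for distinct }v,v'\in V .
\end{equation*}
The constants do not depend on $K$, $N$ or $\alpha$.
\end{theorem}
\begin{proof}
Let $\mu$ be the law of an optimal configuration, let $V=\supp\mu$, and take $\rho\le1/5$ from Proposition~\ref{prp:spread}.
For any $x,x'\in\Sph$ with $0<|x-x'|\le\rho$, there is $b\in\Sph$ with
\begin{equation}
|b-x|\le4\rho,\qquad|b-x'|\le4\rho,\qquad\langle b,x-x'\rangle=2\rho|x-x'|. \label{eq:witness}
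\end{equation}
Indeed, the unit vectors $o=(x+x')/|x+x'|$ and $e=(x-x')/|x-x'|$ are orthogonal, and $o$ is within $\rho$ of $x$ and $x'$.
The point $b=\sqrt{1-4\rho^2}\,o+2\rho e$ is within $3\rho$ of $o$.

Now suppose that $x,x'\in V$.
Every $a\in\Sph$ with $|a-b|\le\rho$ is within $5\rho$ of both points and satisfies
\begin{equation*}
|a-x'|^2-|a-x|^2=2\langle a,x-x'\rangle\ge2\rho|x-x'| .
\end{equation*}
These points $a$ have total mass at least $1/N$.
By Eq.~\eqref{eq:upper}, $\mu(B(a,5\rho))\le t/N$ for some $t=t(k)$, and $t\le N/4$ if $C_0$ is large.
Lemma~\ref{lem:exchange} yields
\begin{equation*}
\frac{2\rho|x-x'|}{N}\le\frac{9e^{4t}}{N}|x-x'|^2 ,
\end{equation*}
so $|x-x'|\ge c\rho$.
Thus $V$ is $cN^{-1/m}$-separated, and $|V|\le CN$.
By Eq.~\eqref{eq:upper}, each point has mass at most $C/N$, so $|V|\ge cN$.

It remains to pass from configurations to embeddings.
Fix $x\in V$.
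A closed cap of radius $\rho$ centered at distance $2\rho$ from $x$ has positive mass, and at least half of the classes are not located at $x$.
Since $K\ge2N$, an anchor at $x$ has $0<R_0<\alpha$ with positive probability.
This holds for every optimal configuration.
For a minimizer $f$, it follows that $\Prob(0<R_0<\alpha\mid X_a,X_p)>0$ almost surely.
The last inequality in Eq.~\eqref{eq:reduction} must be an equality almost surely, and hence $f(X_a)=f(X_p)$.
So $f$ agrees almost surely with an optimal configuration.
\end{proof}

\begin{corollary}[Capacity of the optimal embedding]\label{cor:ties}
Under the assumptions of Theorem~\ref{thm:main}, no classifier applied to $f(X_a)$ identifies the class with probability greater than $CN/K$.
The variable $\Delta$ takes finitely many values, and if $K\ge CN$, then $\Prob(\Delta=0)\ge c$.
\end{corollary}
\begin{proof}
A classifier can output at most $|V|$ classes, and $\Delta$ is a squared distance between points of $V$.
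For the last claim, consider any configuration with $M\le K/4$ distinct points.
The points of mass at least $1/(2M)$ carry at least half of the mass.
At such a point, the classes other than that of the anchor have mass at least $1/(4M)$.
Hence
\begin{equation}
\Prob(R_0=0)\ge\tfrac12\big(1-e^{-N/(4M)}\big), \label{eq:ties}
\end{equation}
and we take $M=|V|\le CN$.
\end{proof}
In particular, at the optimum the law of the mined difference $\Delta$ stays at Kolmogorov distance at least $c$ from every Gaussian or Edgeworth approximation, however large $N$ is, provided $K\ge CN$.

We next remove the restrictions on the dimension, margin and batch size, and weaken global optimality.
The classes may now be spread very unevenly, so we measure separation in a norm adapted to each cluster.

\begin{theorem}\label{thm:general}
Let $k\ge2$, $N\ge2$ and $2N\le K\le\infty$.
Let $\mu$ be the law of an $\varepsilon$-locally optimal configuration, and put $r_*\coloneqq\min\{\sqrt\alpha,\varepsilon/2\}$.
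For every $M\ge N$, there is a set $V$ of at most $M$ points such that
\begin{equation*}
\mu(\Sph\setminus V)\le C\Big(1+\frac{1}{Nr_*^m}\Big)\Big(\frac NM\Big)^{1/(k+2)} .
\end{equation*}
If $K=\infty$, then $\mu$ has finite support.
\end{theorem}
\begin{proof}
Let $V$ be the set of points of mass greater than $1/M$, let $\nu$ be the restriction of $\mu$ to $\Sph\setminus V$, and put $\gamma=N/M\le1$.
Let $s(a)$ be the largest $r\in[0,r_*]$ with $\mu(B(a,r))\le1/(4N)$.
We use Lemma~\ref{lem:exchange} with $t=1/4$.
Then $9e^{4t}\le25$, and $E$ contains every $a$ that is within $s(a)$ of both $x$ and $x'$.

First, we show that for every Borel set $Q\subset\Sph$,
\begin{equation}
\diam Q\le\inf_{a\in Q}s(a)\quad\Longrightarrow\quad N\nu(Q)\le C\gamma^{1/(k+1)}. \label{eq:local}
\end{equation}
Assume that $q\coloneqq N\nu(Q)>0$, and let $P$ be the normalized restriction of $\nu$ to $Q$.
On the linear span of the differences of points of $\supp P$, define the norm
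\begin{equation*}
\|v\|\coloneqq\iint|\langle a-a',v\rangle|\,dP(a)\,dP(a'),
\end{equation*}
and let $\|\cdot\|_*$ be its dual norm.
If $v=x-x'$ for distinct $x,x'\in Q\cap\supp P$, the lemma gives
\begin{equation*}
\|v\|\le\int2|\langle a,v\rangle|\,dP(a)\le\frac{25}{q}|v|^2\le\frac{25}{q}\|v\|\,\|v\|_* .
\end{equation*}
Thus $Q\cap\supp P$ is $q/25$-separated in the dual norm.

By Auerbach's lemma, there is a basis $(e_i)$ with $\|e_i\|=1$ in which every vector $v$ has coordinates bounded by $\|v\|$ in absolute value.
Then $\|u\|_*\le\sum_i|\langle u,e_i\rangle|$, and so $\iint\|a-a'\|_*\,dP\,dP\le k$.
By Markov's inequality, some dual ball of radius $2k$ has $P$-mass at least $1/2$.
By comparison of volumes, it contains at most $(1+100k/q)^k$ points of $Q\cap\supp P$, each of $\nu$-mass at most $1/M$.
Hence $q\le2\gamma(1+100k/q)^k$, which implies Eq.~\eqref{eq:local}.

Next, fix $y\in\supp\mu$ and let $U(y)\coloneqq\{a\in\supp\mu:|a-y|\le s(a)\}$.
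We show that
\begin{equation}
N\nu(U(y))\le C\gamma^{1/(k+2)}. \label{eq:reverse}
\end{equation}
The point $y$ contributes at most $\gamma$.
Partition $U(y)\setminus\{y\}$ into at most $C$ sets, in each of which the unit vectors $(a-y)/|a-y|$ differ by at most $1/3$, and let $T$ be one of them.
For $x,a\in T$ with $|x-y|\le|a-y|$,
\begin{equation*}
|a-y|^2-|a-x|^2=2\langle a-y,x-y\rangle-|x-y|^2\ge\tfrac12|a-y|\,|x-y| .
\end{equation*}
In particular, $|a-x|\le|a-y|\le s(a)$.
Apply the lemma to the pair $x,y$, and let $|x-y|$ decrease to $r_0\coloneqq\inf_{x\in T}|x-y|$.
We obtain
\begin{equation}
\int_T|a-y|\,d\mu(a)\le\frac{50\,r_0}{N}. \label{eq:cone}
\end{equation}
If $r_0=0$, then $\mu(T)=0$.
Otherwise, let $r_j=(5/4)^jr_0$ and $Q_j=\{a\in T:r_j\le|a-y|<r_{j+1}\}$ for $j\ge0$.
For $a\in Q_j$ we have $\diam Q_j\le r_j/4+r_{j+1}/3\le r_j\le s(a)$.
Eqs.~\eqref{eq:local} and~\eqref{eq:cone} therefore give
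\begin{equation*}
N\nu(T)\le\sum_{j\ge0}\min\big\{50(4/5)^j,\ C\gamma^{1/(k+1)}\big\}\le C\gamma^{1/(k+2)},
\end{equation*}
which proves Eq.~\eqref{eq:reverse}.

If $s(a)<r_*$, the closed cap of radius $s(a)$ about $a$ has mass at least $1/(4N)$.
By Fubini's theorem and Eq.~\eqref{eq:reverse},
\begin{equation*}
\nu(\{s<r_*\})\le4N\int\nu(U(y))\,d\mu(y)\le C\gamma^{1/(k+2)} .
\end{equation*}
The set $\{s=r_*\}$ can be split into at most $Cr_*^{-m}$ pieces of diameter at most $r_*$, and Eq.~\eqref{eq:local} applies to each.
Adding the two estimates proves the stated bound.

Finally, let $y\in\supp\mu$.
The open cap $B(a,|a-y|)$ does not contain $y$, so its mass tends to zero as $a\to y$.
Hence $U(y)$ contains all points of $\supp\mu$ that are close enough to $y$.
By Eq.~\eqref{eq:cone}, each set $T$ is null or at positive distance from $y$.
So a punctured neighborhood of $y$ is null.
Every point of the compact set $\supp\mu$ is thus isolated, and the support is finite.
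\end{proof}

Finally, we allow the classes to overlap.
Let $(X_a,X_p)$ be any exchangeable pair, and let $X_1,\dots,X_N$ be independent copies of $X_a$, independent of the pair.
Call the data \emph{$\delta$-separable} if $\mathcal{X}$ has a finite partition into cells of probability at most $\delta$ such that $X_a$ and $X_p$ fall in different cells with probability at most $\delta$.
This covers rare label errors, many classes of unequal frequency, and small augmentations of uniform data on a compact manifold.
A minimizer exists, for example, whenever $\mathcal{X}$ is finite.

\begin{theorem}\label{thm:overlap}
Let $k\ge4$, $0<\alpha\le4$ and $0<\eta<1$.
For every sufficiently large $N$ there is $\delta>0$ such that, for all $\delta$-separable data, every minimizer $f$ of $\Lhard$ satisfies $\Prob(f(X_a)\in V)\ge1-\eta$ for some set $V$ of at most $CN$ points.
\end{theorem}
\begin{proof}
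Fix a large $N$, and suppose that the claim fails, with the constant $C$ of Theorem~\ref{thm:main}, along a sequence of distributions with $\delta\to0$ and minimizers $f$.
Write $a=f(X_a)$, $p=f(X_p)$ and $n_j=f(X_j)$.
Pass to a subsequence along which the law of $(a,p)$ converges weakly, and let $\mu$ be the marginal of the limit.

Let $\mathcal{L}^*$ be the minimal loss in the earlier model with $K=\infty$.
It is attained by a finitely supported law, and assigning whole cells to the points of that law gives embeddings of loss $\mathcal{L}^*+o(1)$.
The loss is a weakly continuous function of the law of $(a,p)$, so the limit law has loss at most $\mathcal{L}^*$.
By Eq.~\eqref{eq:reduction}, $\mu$ is optimal.
As at the end of the proof of Theorem~\ref{thm:main}, $a=p$ in the limit, and hence $\E|a-p|\to0$.
Take $\rho$ from Proposition~\ref{prp:spread} for $\mu$.
By convergence in the Prokhorov metric, eventually the following hold for all $w\in\Sph$:
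\begin{equation}
\Prob\big(|a-w|<\tfrac32\rho\big)\ge\frac1{2N},\qquad
\Prob\big(|a-w|<7\rho\big)\le\frac CN,\qquad
\Prob\big(|a-w|^2\le\tfrac\alpha2\big)\ge c\alpha^{m/2}. \label{eq:caps}
\end{equation}

The atoms of $\mu$ of mass at least $\eta/(2|\supp\mu|)$ carry mass at least $1-\eta/2$.
Fix such an atom $v$ and a small $r\le\min\{\rho^2,\alpha/24\}$, and put
\begin{equation*}
A\coloneqq\big\{x\in\mathcal{X}:\ |f(x)-v|\le r,\ \ \E\big[|a-p|\bigm|X_a=x\big]\le r\big\},\qquad \beta\coloneqq\Prob(X_a\in A).
\end{equation*}
By Markov's inequality, $\liminf\beta\ge\mu(\{v\})$, so eventually $\beta\ge c\eta/N$.
For small $r$, the sets $A$ belonging to different atoms are disjoint.
It therefore suffices to show that $f$ is eventually almost surely constant on $A$.

Let $\bar f$ be the mean of $f$ on $A$, and put $u=\bar f/|\bar f|$ and $\sigma=\E[|a-\bar f|;X_a\in A]$.
Let $f'$ equal $u$ on $A$ and $f$ elsewhere.
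Since $|u-\bar f|\le1-|\bar f|^2=\E[|a-\bar f|^2\mid X_a\in A]$ and $|\bar f-v|\le r$, we have
\begin{equation}
\beta|u-\bar f|\le2r\sigma,\qquad\E|f'(X_a)-a|\le2\sigma,\qquad\sup|f'-f|\le3r. \label{eq:moves}
\end{equation}
Put $\Psi\coloneqq\max_j\langle a,n_j\rangle$ and $D\coloneqq\min_j|a-n_j|^2=2-2\Psi$.
Then
\begin{equation*}
\Lhard(f)=\alpha-2+\E|a-p|^2+\E\big(D-\alpha-|a-p|^2\big)_++2\,\E\Psi .
\end{equation*}
We estimate the change in each expectation when $f$ is replaced by $f'$.

By exchangeability, Eq.~\eqref{eq:moves} and the definition of $A$, the first changes by at most
\begin{equation*}
2\,\E\big[|f'(X_a)-a|\,(2|a-p|+6r)\big]\le32r\sigma .
\end{equation*}

The second integrand is $4$-Lipschitz in each of the $N+2$ points.
Since $D$ changes by at most $12r\le\alpha/2$, the integrand vanishes for both embeddings unless $D>\alpha/2$.
Given the anchor and any one other input, this event has probability at most $e^{-c\alpha^{m/2}N}$ by Eq.~\eqref{eq:caps}.
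So the second expectation changes by at most $8(N+2)e^{-c\alpha^{m/2}N}\sigma$.

For the third, we first replace $f$ by $\bar f$ on $A$ in the arguments $n_1,n_2$ only.
Since $\Psi$ is convex in $(n_1,n_2)$, the conditional Jensen inequality applies.
On the event
\begin{equation*}
H\coloneqq\big\{X_1,X_2\in A\ \text{ and }\ \langle a,n_j\rangle\le\langle a,v\rangle-r\ \text{ for all }j\ge3\big\},
\end{equation*}
the maximum is attained by one of these two arguments, both before and after the replacement.
Thus $\E\Psi$ decreases by at least $\frac12\E[|\langle a,n_1-n_2\rangle|;H]$.

Condition on $X_1,X_2\in A$ with $n_1\ne n_2$, and take $b$ from Eq.~\eqref{eq:witness} for the pair $n_1,n_2$.
By Eq.~\eqref{eq:caps}, with probability at least $c/N$ we have $|a-b|<3\rho/2$ and $|a-n_j|\ge7\rho$ for all $j\ge3$.
Then $|a-v|\le6\rho$, so $H$ holds, and $\langle a,n_1-n_2\rangle\ge\rho|n_1-n_2|/2$.
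The decrease is therefore at least
\begin{equation*}
\frac{c\rho}{N}\,\E\big[|n_1-n_2|;X_1,X_2\in A\big]\ge\frac{c\rho}{N}\beta\sigma\ge c\eta N^{-3}\sigma .
\end{equation*}
The inputs $X_a,X_1,\dots,X_N$ are independent, and $\Psi$ is convex in each argument.
So making the same replacement in the remaining arguments, one at a time, does not increase $\E\Psi$.
Replacing $\bar f$ by $u$ then costs at most $2(N+1)r\sigma$, by Eq.~\eqref{eq:moves}.

Combining the three estimates,
\begin{equation*}
\Lhard(f')-\Lhard(f)\le\Big(CNr+CNe^{-c\alpha^{m/2}N}-c\eta N^{-3}\Big)\sigma .
\end{equation*}
The bracket is negative if $N$ is large in terms of $k,\alpha,\eta$ and $r$ is then chosen small.
Since $f$ is a minimizer, $\sigma=0$, as required.
\end{proof}

\section{Concluding Remarks}
\begin{itemize}
\item For $k\ge4$ and $N\ge C_0\alpha^{-m/2}$, the margin does not affect the order of the number of embedded points.
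In this regime, an optimal embedding can keep $K$ classes distinct only if the batch contains a fixed fraction of them.
For smaller batches, Theorem~\ref{thm:general} places most classes of an optimal configuration on a number of points bounded by a power of $1/\alpha$.
We have not determined the sharp power.

\item The attraction in Lemma~\ref{lem:exchange} comes from choosing the nearest of at least two negatives, so our results do not cover the average over all semi-hard triplets.
They also use the squared distance.
With the unsquared distance, repulsion and attraction are both linear, and the argument does not apply.
This is consistent with the observation in~\citep{hermans} that squared distances make training more prone to collapse.

\item The theorems describe optima and make no claim about training trajectories.
Their constants deteriorate rapidly with $k$.
If all $K$ classes fit on the sphere at mutual distance at least $\sqrt\alpha$, zero loss is attainable and nothing merges.
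The results are therefore most relevant to low-dimensional embeddings, large margins and very large numbers of classes.
\end{itemize}

\end{document}
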